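# Word Length and Controllability Margin of Fault Tolerant Multi-Hop Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN), actuation data reach the plant along several scheduled routes and are merged with static link weights. It is known that, for any scheduling, real weights can be chosen so that no set of link failures that preserves connectivity cancels a plant pole. We determine how much precision this requires. Fix a number $\Pi\ge2$ of slots per period, and a sampled plant with a pole $p$, $|p|\ge1$, some power of which is a negative rational. Consider networks with $m$ links and routes of at most $D$ hops, with $D$ between a constant and a small multiple of $\log m$. Then fixed-point weights of $2^{\Theta(D)}\log m$ bits are sufficient, and necessary in the worst case. The worst-case controllability margin of the best real weights is $m^{-2^{\Theta(D)}}$. For one fixed oscillator, some networks of logarithmic depth need $\Omega(\sqrt m/\log^{3/2}m)$ bits, while $m+1$ bits always suffice.

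## 1. Introduction

Wireless control systems protect themselves against link failures by sending each command along several routes. When the routes have different delays, the network acts as a filter, and each set of failures changes that filter. If a zero of the filter falls on an unstable pole of the plant, no controller can stabilize the loop.

Di Benedetto, D'Innocenzo and Serra (2011) showed that one static choice of link weights avoids these cancellations for all failures that leave a route intact. Their theorem holds whatever the order in which the links are scheduled. It is qualitative: it does not say how many bits the weights need, or how close to a cancellation the network may come. Since a network with $m$ links has fewer than $2^m$ relevant failure configurations, a genericity argument gives weights of about $m$ bits. We ask how far this can be improved.

Our first result, in Section 4, is an explicit design for any plant and any scheduling. Call a relay *interleaved* if it receives data between two of its transmissions. Suppose that each route has at most $D$ hops and $q$ interleaved relays. For a fixed plant and number of slots, $O(2^qD^2\log m)$ bits then suffice against all these failures at once.

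Our second and main result, in Section 5, shows that the exponential factor is unavoidable. It applies to plants with a *resonant* pole, namely a pole $p$ with $|p|\ge1$ some power of which is a negative rational. Such points are dense outside the open unit disc. We construct networks with two slots per period in which every choice of short fixed-point weights leads to an exact cancellation, and every choice of real weights leads to a near cancellation. The two results give the estimates in the abstract. Similar lower bounds hold for almost all two-slot schedules of a slightly larger graph.

Section 6 applies the results to an oscillator.

## 2. Related work

The MCN framework is due to Alur et al. (2011), and Weiss et al. (2009) studied the complexity of analyzing permanent failures in it. We use the weighted multi-path model of Di Benedetto et al. (2011), whose Theorem 2 is the existence result recalled above. Later papers treat failure detection, MIMO plants and malicious nodes (D'Innocenzo et al., 2011, 2013a,b).

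The closest quantitative work is Smarra et al. (2012). It relates the weights to the data rate of the links, and shows on an example that performance degrades near a cancellation. It also observes that equalizing the route delays removes the zeros but may lengthen the period. We know of no earlier lower bound on the word length of fault tolerant weights, and of no limit on their margin that holds for all choices of weights.

In network coding, one static code serves many failure patterns when the field size grows with their number (Koetter and Médard, 2003; see also Ho et al., 2010). Proposition 1 below is this argument applied to MCNs. Field size lower bounds do not transfer to our problem, which has one source, one sink, rate one and real arithmetic. Here the difficulty is that the transfer function must be nonzero at a prescribed point.

Our proofs borrow two ideas. Lemma 1 was suggested by the lower bound of Forster (2002) on the sign rank of Hadamard matrices, and the first step of Theorem 1 adapts the usual product construction for sign rank upper bounds. Lemma 2 applies the rank bound for the Sperner capacity of directed cycles (Calderbank et al., 1993; Blokhuis, 1993; Alon, 1998). We prove both lemmas in full.

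## 3. Modeling of MCNs with finite precision

We consider the network from the controller to the actuator. The sensing network has a transfer function of the same form, so the same statements hold for observability and detectability.

**Definition 1.** A MCN $\mathcal N$ consists of:

- a SISO plant $P_T(z)$, sampled at the duration $T$ of the scheduling period, with $n\ge1$ poles, all nonzero;
- an acyclic directed graph $(V,E)$ with a controller node $v_c$ and an actuator node $v_u$;
- a scheduling $h:E\to\{1,\dots,\Pi\}$, which assigns one slot of the period to each link.

A *route* is a path from $v_c$ to $v_u$, and the other nodes are *relays*. We assume that every node and link lies on a route. We write $m=|E|$, and call the largest number $D$ of links in a route the *depth*.

Data received in one slot can be forwarded from the next slot on. For consecutive links $e,e'$, set $\delta(e,e')=1$ if $h(e')\le h(e)$, and $\delta(e,e')=0$ otherwise. The actuator is updated at the start of each period, so the delay of a route $\rho=(e_1,\dots,e_l)$, in periods, is
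$$\delta(\rho)=1+\sum_{j<l}\delta(e_j,e_{j+1}).$$

A *weight function* is a map $W:E\to\mathbb R^+$, and $W(\rho)$ is the product of the weights along $\rho$. Let $\mathcal F$ be the set of all failure configurations $f\subseteq E$ that leave at least one route intact. By Proposition 1 of Di Benedetto et al. (2011), the faulty network has transfer function
$$G_W^f(z)=\sum_{\rho:\ \rho\cap f=\varnothing}W(\rho)\,z^{-\delta(\rho)}.\tag{1}$$

**Definition 2.** $W$ is *fault tolerant* if $G_W^f(p)\ne0$ for every pole $p$ of $P_T$ and every $f\in\mathcal F$.

This is the only condition on the weights in the controllability criterion of Di Benedetto et al. (2011, Theorem 1). By their Corollary 1, if $G_W^f(p)=0$ at a pole with $|p|\ge1$, then the faulty MCN is not stabilizable.

**Definition 3.** $W$ has *word length* $\beta$ if, for some step $\varepsilon>0$, all its values lie in $\{\varepsilon,2\varepsilon,\dots,2^\beta\varepsilon\}$. We denote by $\beta(\mathcal N)$ the least word length of a fault tolerant weight function. The *margin* at a pole $p$ is
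$$\mu(\mathcal N,p)=\sup_W\ \min_{f\in\mathcal F}\ \frac{|G_W^f(p)|}{G_W^\varnothing(1)},$$
where the supremum is over all real weight functions.

The word length refers to fixed-point arithmetic. The margin does not depend on the number format, and it measures control effort. To see this, normalize the nominal static gain $G_W^\varnothing(1)$ to one. Consider a mode $\xi(j+1)=p\xi(j)+\kappa u(j)$ with $|p|>1$, driven by $u=G_W^f\tilde u$ with the network initially at rest. A square summable command $\tilde u$ that keeps $\xi$ bounded satisfies
$$\xi(0)=-\kappa\,G_W^f(p)\sum_{j\ge0}p^{-j-1}\tilde u(j).$$
Hence $|\kappa G_W^f(p)|\,\|\tilde u\|_2\ge(|p|^2-1)^{1/2}|\xi(0)|$. This holds for every controller, even one that knows $f$.

**Proposition 1.** For every MCN, $\beta(\mathcal N)\le m+\lceil\log_2n\rceil$.

*Proof:* Distinct routes give distinct monomials in (1). Thus $G_W^f(p)$ is a nonzero polynomial in the weights, of degree at most one in each. The product over all $f$ and $p$ has degree less than $n2^m$ in each weight, so it is nonzero at some point of $\{1,\dots,n2^m\}^E$. $\blacksquare$

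**Definition 4.** A relay is *interleaved* if it has an incoming link $e$ and outgoing links $e',e''$ with $h(e')\le h(e)<h(e'')$. We denote by $q\le D-1$ the largest number of interleaved relays on a route.

At a relay that is not interleaved, $\delta(e,e')$ depends only on the incoming link $e$. The next example shows what changes at an interleaved relay.

**Example 1.** A *cell* has an entry, a centre and an exit. Two branches, indexed by $a\in\{0,1\}$, join the entry to the centre. Two more, indexed by $b\in\{0,1\}$, join the centre to the exit. Each branch has two links and its own middle relay, so a cell has eight links. The links along the path $(a,b)$ are scheduled in the slots
$$2,\qquad 2-a,\qquad 1+b,\qquad 1.$$

The three relays inside this path contribute delays $1$, $1-ab$ and $1$. Only the centre is interleaved. If $x_a$ and $y_b$ are the weights of the branches, one cell has transfer function
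$$z^{-4}(x_0y_0+x_0y_1+x_1y_0+z\,x_1y_1).$$
At $z=-1$ the weights form a matrix of rank one, while the signs form a Hadamard matrix.

A *chain* is a series of cells, the exit of each being the entry of the next. The junctions add no delay and are not interleaved. A route through a chain of $N$ cells therefore has delay
$$3N+1-\sum_{l=1}^Na_lb_l.\tag{2}$$
$\square$

## 4. Design of fault tolerant weights

The following theorem replaces the number of failure configurations by the number of interleaved relays on a route.

**Theorem 1.** For every sampled plant there is an integer $C\ge2$ with the following property. Every MCN with this plant has a fault tolerant weight function with values in $\{1,\dots,2^{\bar\beta}\}$, where
$$\bar\beta=\left\lceil2^{q+2}D^2\log_2\!\left(CmD^{4\Pi+2}\right)\right\rceil.$$
Moreover, if a pole $p$ is algebraic of degree $d$, then $\mu(\mathcal N,p)\ge(Cm2^{\bar\beta})^{-dD}$.

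*Proof:* We first construct a short list of weight functions, one of which works for any given failure and pole. We then merge the list into a single function.

(**The list**) Define the level $\ell(v)\in\{1,\dots,q\}$ of an interleaved relay $v$ as the largest number of interleaved relays on a path from $v_c$ to $v$, counting $v$. Levels increase strictly along each route.

For $\sigma\in\{0,1\}^q$ and $\zeta\in\mathbb C$, define $W_{\sigma,\zeta}$ by starting from unit weights and treating each relay $v$ as follows:

1. If $v$ is not interleaved, multiply the weight of each incoming link $e$ by $\zeta^{\delta(e,e')}$, where $e'$ is any outgoing link.
2. If $v$ is interleaved and $\sigma_{\ell(v)}=0$, multiply the weight of each outgoing link $e'$ by $D^{2h(e')}$.
3. If $v$ is interleaved and $\sigma_{\ell(v)}=1$, multiply the weight of each incoming link $e$ by $D^{2h(e)+2}$.

The list $W_1,\dots,W_J$ consists of the $J=2^qD$ functions with $\zeta\in\{1,\dots,D\}$. Their values are positive integers not exceeding $D^{4\Pi+2}$.

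Fix $f\in\mathcal F$ and a pole $p$. Put $\omega=p/|p|$ and
$$S=\sum_\sigma(\omega/D)^{\sigma_1+\dots+\sigma_q}\,G^f_{W_{\sigma,\omega}}(p).$$
For each surviving route, the sum over $\sigma$ factors over the levels. The contribution of the route to $pS$ is the product of:

- $(\omega/p)^{\delta(e,e')}>0$, for each relay on the route that is not interleaved;
- $1+\omega/D$, for each level that the route does not visit;
- $\left(D^{2h(e')}+\omega D^{2h(e)+1}\right)p^{-\delta(e,e')}$, for each level that it visits through links $e,e'$.

In the last factor, the first term dominates by a ratio of at least $D$ when $\delta(e,e')=0$, and the second does when $\delta(e,e')=1$. Since $\omega/p>0$, each of the $q$ level factors is a positive multiple of some $1+\epsilon$ with $|\epsilon|\le1/D$. Its argument has modulus at most $\arcsin(1/D)\le\pi/(2D)$.

As $q<D$, every surviving route contributes a positive real part, so $S\ne0$. Hence, for some $\sigma$, the polynomial $\zeta\mapsto G^f_{W_{\sigma,\zeta}}(p)$ is nonzero. Its degree is less than $D$, and therefore
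$$G^f_{W_j}(p)\ne0\quad\text{for some }j\le J.\tag{3}$$

(**Merging**) For each algebraic pole $p$, choose a positive integer $\lambda_p$ such that $\lambda_p/p$ is an algebraic integer. Let $C\ge2$ be an integer that bounds every $\lambda_p$ and the moduli of all conjugates of every $\lambda_p/p$.

Put $X=(CmD^{4\Pi+2})^D\ge J$, and let $\pi_1,\dots,\pi_J$ be the first $J$ primes larger than $X$. The $l$-th prime is at most $l^2$ for $l\ge2$, so $\pi_j\le(2X)^2\le X^4$. By the Chinese remainder theorem there are integers $1\le W(e)\le X^{4J}\le2^{\bar\beta}$ with
$$W(e)\equiv W_j(e)\pmod{\pi_j}\qquad\text{for all }j.$$

Suppose that $G^f_W(p)=0$. Then $p$ is algebraic. Take $j$ as in (3). The coefficients of $G^f_{W_j}-G^f_W$ are divisible by $\pi_j$, so
$$\lambda_p^D\,G^f_{W_j}(p)/\pi_j$$
is a nonzero algebraic integer. There are at most $m^D$ routes, so the coefficients of $G^f_{W_j}$ sum to at most $(mD^{4\Pi+2})^D$. All conjugates of this algebraic integer thus have modulus at most $X/\pi_j<1$. This is impossible, because their product is a nonzero integer. Hence $W$ is fault tolerant.

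(**Margin**) Put $\Gamma=G_W^\varnothing(1)\le(m2^{\bar\beta})^D$. The nonzero algebraic integer $\lambda_p^DG_W^f(p)$ has degree at most $d$, and its conjugates have modulus at most $C^D\Gamma$. Its own modulus is therefore at least $(C^D\Gamma)^{1-d}$. This gives $|G_W^f(p)|/\Gamma\ge(C^D\Gamma)^{-d}$. $\blacksquare$

If each relay uses a single slot for all its outgoing links, then $q=0$, and $O(D^2\log m)$ bits suffice for a fixed plant and a fixed $\Pi$. The next section shows that no bound of this form holds for arbitrary schedules.

## 5. Limits of fault tolerant stabilizability

**Definition 5.** A pole $p$ is *resonant* if $p^g=-r/r'$ for some positive integers $g$ and $r\ge r'$.

Examples are $\pm i$, $\pm2i$, $1\pm i$, and the poles $-1$ and $-2$ in the running example of Di Benedetto et al. (2011). Resonant points are dense in $\{|z|\ge1\}$. Some arithmetic assumption is needed for a word length bound, because unit weights never cancel a transcendental pole.

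Fix a resonant pole $p$ and integers $\nu\ge12$ and $Q\ge2$. Set
$$k=2^{\nu/2-1},\qquad Z=Q^{k/2},\qquad M=3r(2r)^\nu Q^3.$$
Note that $k\ge\max\{32,\nu\}$. For $a,b\in\{0,1\}^\nu$, write $\langle a,b\rangle=\sum_la_lb_l$.

Our network consists of $M$ parallel chains. Lemma 1 shows that a cancellation would occur within any one chain if its routes could be used repeatedly. Lemma 2 turns these relations into an actual cancellation that uses at most one route from each chain.

**Lemma 1.** Let $x_a$, $a\in\{0,1\}^\nu$, be integers with $|x_a|\le Z$. There exist $b\in\{0,1\}^\nu$ and integers $n_a\ge0$ such that
$$\sum_a(-1)^{\langle a,b\rangle}n_ax_a=0,\qquad 1\le\sum_an_a\le3kQ^2.$$

*Proof:* Put $\alpha=k2^{-\nu}$, so that $2^\nu\alpha^2=1/4$. Choose $b$ uniformly at random. Independently, let the $n_a$ be independent negative binomial variables with generating function
$$\varphi(w)=\mathbb E\,w^{n_a}=\big(Q-(Q-1)w\big)^{-\alpha}.$$
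Let $Y=\sum_a(-1)^{\langle a,b\rangle}n_ax_a$ and $\bar n=\sum_an_a$. We show that $Y=0$ is more likely than a violation of the bounds on $\bar n$.

On the unit circle, $Q-(Q-1)w$ has positive real part. Hence $\varphi(e^{i\theta})=A(\theta)e^{i\psi(\theta)}$, where $A>0$ is even, $\psi$ is odd and $|\psi|\le\alpha\pi/2$. It follows that
$$\operatorname{Re}\mathbb E\,e^{i\theta Y}=\prod_aA(\theta x_a)\cdot\mathbb E_b\cos\Big(\sum_a(-1)^{\langle a,b\rangle}\psi(\theta x_a)\Big).$$

The functions $b\mapsto(-1)^{\langle a,b\rangle}$ are orthonormal. The argument of the cosine thus has second moment at most $2^\nu(\alpha\pi/2)^2=\pi^2/16$. Since $\cos y\ge1-y^2/2$, the mean of the cosine is at least $1-\pi^2/32>2/3$, for every $\theta$.

Moreover $A(\theta)\ge(1+Q|\theta|)^{-\alpha}$. For $|\theta|\le1/(kQZ)$ this gives $\prod_aA(\theta x_a)\ge(1+1/k)^{-k}\ge1/e$. Since the integrand below is positive everywhere, we may keep only this interval:
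$$\mathbb P(Y=0)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\mathbb E\,e^{i\theta Y}\,d\theta\ \ge\ \frac{2}{3\pi e\,kQZ}\ >\ \frac1{13kQZ}.\tag{4}$$

The variable $\bar n$ has generating function $(Q-(Q-1)w)^{-k}$, so $\mathbb P(\bar n=0)=Q^{-k}$. At $w=1+1/(2Q)$ this function is at most $2^k$, and $\ln w\ge1/(3Q)$. Markov's inequality gives
$$\mathbb P(\bar n>3kQ^2)\le2^ke^{-kQ}\le Q^{-k}.$$

Finally, $Q^{k/2-1}>26k$ for $k\ge32$, so the bound (4) exceeds $2Q^{-k}$. With positive probability, $Y=0$ and $1\le\bar n\le3kQ^2$. $\blacksquare$

**Lemma 2.** Let $t,R\ge1$, and let $U_1,\dots,U_M$ be sets of integers in $[-R,R]$. Suppose that for each $c$ some nonempty sequence of at most $t$ elements of $U_c$, with repetitions allowed, has sum zero. If $e^{M/t}>3MtR$, then there exist a nonempty set $I\subseteq\{1,\dots,M\}$ and elements $u_c\in U_c$ such that $\sum_{c\in I}u_c=0$.

*Proof:* Suppose not. Let $t_c$ be the length of the $c$-th sequence. Then $t_c\ge2$, since $0\notin U_c$. Let $s_c(j)$ be the sum of its first $j$ terms. This function is well defined on $\mathbb Z/t_c\mathbb Z$, and $s_c(j+1)-s_c(j)\in U_c$.

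Give each point $\mathbf j\in\prod_c\mathbb Z/t_c\mathbb Z$ the colour $\sum_cs_c(j_c)$. There are at most $2MtR+1\le3MtR$ colours. Distinct points $\mathbf j,\mathbf j'$ of the same colour cannot satisfy $\mathbf j'-\mathbf j\in\{0,1\}^M$, for otherwise the coordinates where they differ would form the required set $I$.

Let $B_c$ be the $t_c\times t_c$ matrix with entry $1$ at each $(j,j)$, entry $-1$ at each $(j,j+1)$, indices modulo $t_c$, and zeros elsewhere. It has rank $t_c-1$. The Kronecker product $B=\bigotimes_cB_c$ has unit diagonal, and its $(\mathbf j,\mathbf j')$ entry vanishes unless $\mathbf j'-\mathbf j\in\{0,1\}^M$.

The principal submatrix of $B$ on each colour class is therefore an identity matrix. Each class thus has at most $\operatorname{rank}B=\prod_c(t_c-1)$ points, and
$$3MtR\ \ge\ \prod_c\frac{t_c}{t_c-1}\ \ge\ e^{M/t}.$$
This contradicts the assumption. $\blacksquare$

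**Proposition 2.** For $c=1,\dots,M$ and $a,b\in\{0,1\}^\nu$, let $x^c_a$ and $y^c_b$ be integers of modulus at most $Z$. There exist a nonempty set $I\subseteq\{1,\dots,M\}$ and vectors $a^c,b^c\in\{0,1\}^\nu$ such that
$$\sum_{c\in I}p^{\,g\langle a^c,b^c\rangle}\,x^c_{a^c}\,y^c_{b^c}=0.\tag{5}$$

*Proof:* Let $U_c$ be the set of the integers
$$u^c_{ab}=(-r)^{\langle a,b\rangle}(r')^{\nu-\langle a,b\rangle}x^c_ay^c_b=(r')^\nu p^{\,g\langle a,b\rangle}x^c_ay^c_b.$$
They have modulus at most $R=r^\nu Q^k$.

Apply Lemma 1 to $x^c$, obtaining $b$ and $(n_a)$. Repeat each $u^c_{ab}$ exactly $n_a\,r^{\nu-\langle a,b\rangle}(r')^{\langle a,b\rangle}$ times. The resulting sequence is nonempty, has length at most $t=3r^\nu kQ^2$, and has sum
$$(rr')^\nu\,y^c_b\sum_a(-1)^{\langle a,b\rangle}n_ax^c_a=0.$$

It remains to check the inequality in Lemma 2. Put $\tau=M/t$. Since $2^\nu=4k^2$, we have $\tau=4krQ$. Using $\nu\le k$, the bound $27k^2\le Q^{2k-4}$, and $y<e^{y/2}$ for $y>0$, we obtain
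$$3MtR=\tau\cdot27k^2r^{3\nu}Q^{k+4}\le\tau\,(rQ)^{3k}<e^{\tau/2}e^{3krQ/2}<e^\tau.$$
Lemma 2 now gives (5). $\blacksquare$

Let $\mathcal N_{\nu,Q}$ consist of $M$ chains of $g\nu$ cells each, scheduled as in Example 1 and sharing only $v_c$ and $v_u$. Its parameters are
$$\Pi=2,\qquad D=4g\nu,\qquad q=g\nu,\qquad m=24gr\nu(2r)^\nu Q^3.\tag{6}$$

**Theorem 2.** Let the plant have a resonant pole $p$, and let $\nu\ge12$ and $Q\ge2$ be integers. The following hold in $\mathcal N_{\nu,Q}$:

1. For every weight function $W$ of word length
$$\beta\le\frac{2^{\nu/2}\log_2Q}{8g\nu},$$
there is $f\in\mathcal F$ with $G_W^f(p)=0$. The corresponding faulty MCN is not stabilizable.
2. The margin satisfies $\mu(\mathcal N_{\nu,Q},p)\le2M\,Q^{-2^{\nu/2-2}}$.

*Proof:* Divide each chain into $\nu$ blocks of $g$ cells. Let $\rho^c_{ab}$ be the route in chain $c$ that takes the branches $(a_l,b_l)$ in every cell of block $l$. By (2), its delay is $d_0-g\langle a,b\rangle$, where $d_0=3g\nu+1$.

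The weight of this route is $x^c_ay^c_b$. Here $x^c_a$ is the product of the $2g\nu$ weights on its branches entering the centres, and $y^c_b$ is the product of the other $2g\nu$ weights.

Given a nonempty set $I$ of chains and one route $\rho^c_{a^cb^c}$ in each, let $f$ consist of all links outside these routes. The chains share no relay, so exactly these routes survive. Hence $f\in\mathcal F$ and
$$G_W^f(p)=p^{-d_0}\sum_{c\in I}p^{\,g\langle a^c,b^c\rangle}x^c_{a^c}y^c_{b^c}.\tag{7}$$
All routes have the same length. Multiplying every weight by a common constant therefore changes neither the zeros of $G_W^f$ nor the ratio that defines the margin.

(**Word length**) We may take $\varepsilon=1$. Then $x^c_a$ and $y^c_b$ are integers not exceeding $2^{2g\nu\beta}\le Z$. By Proposition 2, some choice of routes makes (7) vanish.

(**Margin**) Let $W$ be any real weight function, scaled so that $G_W^\varnothing(1)=1$. Then $x^c_ay^c_b\le1$ for all $a,b,c$. Rescale $x^c$ and $y^c$ by reciprocal factors so that $\max_ax^c_a=1$. Both vectors now have entries in $(0,1]$.

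Apply Proposition 2 to the integers $\lfloor Zx^c_a\rfloor$ and $\lfloor Zy^c_b\rfloor$. We have
$$\left|x^c_ay^c_b-Z^{-2}\lfloor Zx^c_a\rfloor\lfloor Zy^c_b\rfloor\right|\le2/Z.$$
The sum (7) has at most $M$ terms, and their coefficients $p^{-\delta(\rho)}$ have modulus at most one. For the routes given by the proposition, $|G_W^f(p)|\le2M/Z$. $\blacksquare$

For $g=1$ we have $q=\nu$, so the exponential factors in Theorems 1 and 2 are $2^q$ and $2^{q/2}$.

Simultaneous transmissions play no role in Theorem 2. List the links of slot 1 and then those of slot 2, with downstream links first in each group, and give every link its own slot. This preserves every $\delta(e,e')$. With the same period duration $T$, the theorem thus also holds for a pure TDMA scheduling.

To compare the two theorems, fix the sampled plant and $\Pi\ge2$. Among MCNs with at most $m$ links and depth at most $D$, let $\beta^*(m,D)$ be the largest value of $\beta(\mathcal N)$, and let $\mu^*(m,D)$ be the smallest value of $\mu(\mathcal N,p)$. Constants in asymptotic notation may depend on the plant and on $\Pi$.

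**Corollary 1.** If $p$ is resonant, there are constants $D_0,c_0>0$ such that, for $D_0\le D\le c_0\log m$,
$$\beta^*(m,D)=2^{\Theta(D)}\log m,\qquad \mu^*(m,D)=m^{-2^{\Theta(D)}}.$$

*Proof:* Theorem 1 bounds $\beta^*$ and $\log(1/\mu^*)$ from above, since $q<D\le m$ and $p$ is algebraic.

For the converse, take $\nu=\lfloor D/(4g)\rfloor$ and $Q=\lfloor m^{1/6}\rfloor$, and leave all slots after the second empty. For $D_0$ large and $c_0$ small, we have $\nu\ge12$, $24gr\nu(2r)^\nu\le\sqrt m$ and $Q\ge\max\{2,m^{1/12}\}$. By (6) the network has at most $m$ links, and $2M\le m$. Theorem 2 gives both lower bounds. $\blacksquare$

**Corollary 2.** Let $p$ be resonant, and put $\gamma=1/(2\log_2(2r))$. The networks $\mathcal N_{\nu,2}$ have depth $O(\log m)$ and $m^{O(1)}$ routes. As $\nu\to\infty$, they satisfy
$$\beta(\mathcal N_{\nu,2})=\Omega\!\left(\frac{m^\gamma}{\log^{1+\gamma}m}\right),\qquad \mu(\mathcal N_{\nu,2},p)\le\exp\!\big(-\Omega((m/\log m)^\gamma)\big).$$
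In particular, $\gamma=1/2$ when $p^g=-1$.

*Proof:* There are $M4^{g\nu}$ routes. By (6), $\nu=\Theta(\log m)$ and $2^{\nu/2}=\Theta((m/\log m)^\gamma)$. Apply Theorem 2. $\blacksquare$

The scheduling need not be chosen adversarially.

**Corollary 3.** Let $p,\nu,Q$ be as in Theorem 2, and put $N=2^9g\nu$. Take the graph of $16NM$ parallel chains of $N$ cells, and assign each link independently and uniformly to slot 1 or 2. With probability at least $1-e^{-2NM}$, the resulting MCN satisfies
$$\beta(\mathcal N)>\frac{2^{\nu/2}\log_2Q}{16N},\qquad \mu(\mathcal N,p)\le2M\,Q^{-2^{\nu/2-2}}.$$

*Proof:* A cell receives the slots of Example 1 with probability $2^{-8}$. The number of such cells in a chain has mean $2g\nu$, and by Chebyshev's inequality it is at least $g\nu$ with probability at least $1/2$. By Hoeffding's inequality, at least $4NM$ chains have this property, except with probability at most $e^{-2NM}$.

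In each such chain, select $g\nu$ of these cells and fix one path through every other cell. The two first links of a selected cell share a slot, and so do its two last links. Hence the delays at the junctions do not depend on the branches taken in the selected cells.

The routes $\rho^c_{ab}$ therefore have delay $d_c-g\langle a,b\rangle$, with $1\le d_c\le4N$. Some $M$ chains share the same $d_c$. Absorb the fixed weights into $x^c_a$, which is now a product of at most $4N$ weights, and repeat the proof of Theorem 2 on these chains. $\blacksquare$

## 6. Example: two schedules for an oscillator

Let $P(s)=1/(s^2+\omega_0^2)$ with $\omega_0=25\pi$ rad/s, and use two slots of 10 ms. Sampling with a zero-order hold gives
$$P_T(z)=\frac{z+1}{\omega_0^2\,(z^2+1)}.$$
The pole $p=i$ is resonant, with $g=2$ and $r=r'=1$. The graph of $\mathcal N_{\nu,2}$ has $m=384\nu2^\nu$ links, depth $8\nu$ and $24\cdot2^{5\nu}\le m^5$ routes.

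First, schedule each cell as in Example 1, except that both links leaving the centre use slot 1. All routes then have the same delay. Unit weights are fault tolerant, and the margin is at least $m^{-5}$.

Next, move one link per cell to slot 2, so as to obtain the scheduling of Example 1. The graph, the plant and the period are unchanged, and no route becomes slower. Fault tolerant weights still exist, and $m+1$ bits suffice by Proposition 1. However, Corollary 2 shows that
$$\beta(\mathcal N)=\Omega\!\left(\frac{\sqrt m}{\log^{3/2}m}\right),\qquad \mu(\mathcal N,i)\le\exp\!\left(-\Omega\big(\sqrt{m/\log m}\big)\right).$$
Thus the linear bound of Proposition 1 cannot be lowered below $\sqrt m$ by more than a polylogarithmic factor, even for this second-order plant.

## 7. Conclusions

Links can be scheduled in any order without losing the existence of fault tolerant weights, but the order can have a large cost in precision. For plants with a resonant pole, the worst-case word length grows exponentially with the depth, and the margin decays doubly exponentially, up to depths of order $\log m$. Avoiding interleaved relays removes the exponential factor.

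The lower bounds are asymptotic, and their constants are not optimized. They also use many simultaneous failures. If at most $F$ links fail, the proof of Proposition 1 gives $O(F\log m)$ bits for a fixed plant.

Three questions remain open: the worst-case word length between about $\sqrt m$ and $m$, the exact base of the exponential in $q$, and whether the lower bounds extend to every pole that is a root of a nonzero polynomial with nonnegative integer coefficients.
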